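\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bGamma}{\mathbf{\Gamma}}
\newcommand{\bTheta}{\mathbf{\Theta}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rlin}{\mathcal{R}_{\mathrm{lin}}}
\newcommand{\Rstar}{\mathcal{R}_{\star}}
\newcommand{\mustar}{\mu^\star}
\newcommand{\muhat}{\widehat{\mu}}
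\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ema}{\textsf{EMA}}
\newcommand{\bema}{\textsf{BEMA}}
\newcommand{\uema}{\textsf{UEMA}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Stabilizing Without the Hessian:\\ Instance-Optimal Iterate Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterate averaging removes noise from a training run at the price of lag, and the best balance between the two depends on an unknown Hessian. We show that in the high-dimensional noisy quadratic model this balance can be found automatically. We give a single streaming stabilizer whose expected excess loss, on every instance of sufficiently large effective dimension, is within a factor $1+\eps$ of that of the best affine combination of all $n$ SGD iterates chosen in hindsight. It therefore matches every stabilizer, linear or not, that is told the instance up to a rotation. The method uses one held-out stochastic gradient and stores $O(\log n\cdot\log(nS/\eps))$ exponentially weighted averages, where the signal-to-noise ratio is assumed to lie in $[1,S]$. Both resources are needed. Without the held-out gradient no bounded competitive ratio is possible, however large the dimension and however long training continues. At polynomial accuracy, any fixed collection of averages must have size $\Omega(\log^2 n)$. The sufficiency of polylogarithmically many averages holds in every dimension and extends to Gaussian least squares.
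\end{abstract}

\section{Introduction}

The weights returned by a training run are often an average of the iterates, most commonly an Exponential Moving Average (\ema). Averaging suppresses gradient noise \cite{ruppert,polyak}, but old iterates pull the result back toward the initialization. Block and Zhang \cite{bema} proposed treating the design of such \emph{stabilizers} as a statistical problem: estimate the minimizer from one finite trajectory, using little memory. For a quadratic loss with known Hessian $\bA$, they showed in continuous time that adding $\bA^{-1}(\theta_T-\theta_0)/T$ to the flat average removes the lag and attains the Cram\'er--Rao bound.

The Hessian is not known in practice, so their algorithm \bema\ replaces it by a tuned scalar. The optimality guarantee does not survive this substitution, and they ask whether an adaptive choice is possible. Other averaging rules are in the same position. Each is a small parametric family, and its best member depends on the curvature, the noise and the distance to the optimum. We ask for more than a well-tuned family:
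\begin{quotation}
\emph{Is there one stabilizer, with small memory and no knowledge of the problem, that performs on each problem as well as the best stabilizer designed for it?}
\end{quotation}

For noisy quadratics of high effective dimension, there is. Our main result (Theorem~\ref{thm:main}) is that \textbf{a single algorithm, the Universal EMA (\uema), is within a factor $1+\eps$ of the best point in the affine hull of the entire trajectory, instance by instance}. This benchmark is at least as good as every tuning of \ema, \bema, tail averaging and Anderson-type extrapolation. Without noise it is the conjugate gradient iterate.

The algorithm rests on two facts, given in Section~\ref{sec:theory}. First, \textbf{a fixed bank of polylogarithmically many exponential averages spans nearly optimal weights for every quadratic}, in any dimension and at any condition number. Second, the training gradients and one held-out gradient give an unbiased estimate of the loss, up to an additive constant, at every combination of the iterates. The second fact holds for any optimizer.

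Section~\ref{sec:lower} shows that the size of the bank is of optimal order at polynomial accuracy and that the held-out gradient cannot be dropped. Thus \textbf{the answer to our question is no if the stabilizer sees only the trajectory, and yes if it sees one more gradient}. Section~\ref{sec:practice} treats sparse checkpoints, other optimizers and least squares. Earlier work is discussed in Section~\ref{sec:related}, and the proofs are in Appendix~\ref{app}.

\section{Mathematical Preliminaries}\label{sec:prelims}

We work in discrete time with constant-step stochastic gradient descent (SGD) in the noisy quadratic model \cite{nqm}. We translate so that $\theta_0=0$ and absorb the learning rate into the objective. Then
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-g_t,\qquad g_t=\bA(\theta_t-\mustar)+\xi_t,\qquad \xi_t\overset{\text{iid}}{\sim}\mathcal N(0,\bSigma).
\end{equation}
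An \emph{instance} is a triple $(\bA,\bSigma,\mustar)$ in some dimension $d$, with $0\preceq\bA\preceq\bI$ and $\bSigma\succeq0$. The two matrices may be singular and need not commute. We measure a point by $\cL(x)=(x-\mustar)^\top\bA(x-\mustar)$, which is twice its excess loss. A \emph{held-out gradient} is a stochastic gradient $g'=-\bA\mustar+\xi'$ at $\theta_0$ that is independent of the run.

\paragraph{Benchmarks.} Fix a horizon $n\ge2$. A \emph{stabilizer} is a measurable map $\Psi$ from $(\theta_0,\dots,\theta_n)$ to $\rr^d$. Since $\theta_0=0$, the affine hull of the trajectory consists of the points $x_c=\sum_{t=1}^nc_t\theta_t$ with $c\in\rr^n$. The weights may have either sign. Put
\[
\cR(c)=\ee\,\cL(x_c),\qquad \Rlin=\min_{c\in\rr^n}\cR(c).
\]
A \emph{rotation} of the instance is $(\bQ\bA\bQ^\top,\bQ\bSigma\bQ^\top,\bQ\mustar)$ for an orthogonal $\bQ$. Writing $\ee_\bQ$ and $\cL_\bQ$ for its expectation and loss, we define
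\[
\Rstar=\inf_\Psi\ \sup_{\bQ}\ \ee_\bQ\,\cL_\bQ\big(\Psi(\theta_0,\dots,\theta_n)\big)\ \le\ \Rlin .
\]
The infimum is taken separately for each instance. The competitor thus has unlimited memory and knows the spectrum of $\bA$ and how the noise and the minimizer are distributed over it. It lacks only the orientation of the problem in $\rr^d$.

\paragraph{Parameters of an instance.} Let
\[
\Delta=\cL(\theta_0),\qquad \tau=\Tr(\bA\bSigma),\qquad r=\frac{\tau^2}{\op{\bSigma}\cdot\max_{t\le n}\ee\|\theta_t\|^2}.
\]
Here $\tau$ is the loss injected by the noise of one step, and we assume $\tau>0$. We call $\Delta/\tau$ the \emph{signal-to-noise ratio} and $r$ the \emph{effective dimension}. Taking the direct sum of $p$ independent copies of an instance multiplies $r$ by $p$ and leaves $\Delta/\tau$ unchanged. If $\bSigma=\sigma^2\bI$, then $r\ge(\Tr\bA)^2/(nd+\|\mustar\|^2/\sigma^2)$.

\paragraph{Notation.} We write $\|\cdot\|$, $\|\cdot\|_1$ and $\op{\cdot}$ for the Euclidean, $\ell_1$ and operator norms, and $|\alpha|$ for the total variation of a measure $\alpha$. The letter $C$ denotes a sufficiently large universal constant that may change between occurrences. Throughout, $0<\eps\le1/2$ and $S\ge1$.

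\section{Instance-Optimal Stabilization in Stochastic Quadratic Optimization}\label{sec:theory}

We begin with a lower bound that applies to all stabilizers.

\begin{proposition}\label{prop:lower}
Every instance satisfies $\Rstar\ge\ee\min_c\cL(x_c)$. If $\Delta>0$ and $r\ge C\eps^{-2}n(n+\log(1/\eps))$, then also $\ee\min_c\cL(x_c)\ge(1-\eps)\Rlin$.
\end{proposition}

In high dimension it is therefore enough to find the best weights $c$. There are two obstacles. We must decide what to store before we know these weights, and we must find them without knowing $\cR$.

\paragraph{What to store.} For an integer $k$, take the timescales $T_j=n^{j/k}$, $1\le j\le k$. The \emph{bank} consists of the $2k$ weight vectors
\begin{equation}\label{eq:bank}
a^{j}_t=e^{-(n-t)/T_j},\qquad a^{k+j}_t=e^{-t/T_j},\qquad 1\le t\le n,
\end{equation}
and $V_k\subset\rr^n$ denotes their span. Up to scaling, the first $k$ are ordinary \ema s. The other $k$ are their mirror images, which average the beginning of the run and serve as anchors in addition to $\theta_0$.

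\begin{theorem}\label{thm:bank}
If $k\ge C\log n\cdot\log(nS/\eps)$, then every instance with $\Delta\le S\tau$, in any dimension, satisfies
\[
\min_{c\in V_k}\cR(c)\le(1+\eps)\,\Rlin .
\]
The same holds for any martingale difference noise with constant covariance $\bSigma$.
\end{theorem}

Exponentials approximate general weight vectors poorly, so the theorem depends on the structure of the optimal weights. The covariance of SGD along each eigenvector of $\bA$ is, up to a rank-one term, a resolvent of the discrete Laplacian in time. We deduce that the optimal weights are analytic functions of this Laplacian applied to the two endpoints of the run. The functions depend on the instance, but they are analytic on a common domain. Rational functions with fixed poles therefore approximate all of them, and each pole corresponds to one timescale.

\paragraph{How to choose the weights.} The loss at $x_c$ is determined by the numbers $\ip{\bA\mustar}{\theta_t}$ and $\ip{\bA\theta_t}{\theta_s}$. The natural estimate of the latter is $\ip{g_t-g'}{\theta_s}$. It is biased when $s>t$, because $\theta_s$ contains the noise of $g_t$, and the bias is as large as $\Tr\bSigma$. However, $\bA$ is symmetric, so the entries with $s\le t$ are all we need. Define
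\begin{equation}\label{eq:Lhat}
\widehat\cL(c)=2\sum_{t=1}^nc_t\ip{g'}{\theta_t}+\sum_{s,t=1}^nc_sc_t\,\ip{g_{\max(s,t)}-g'}{\theta_{\min(s,t)}}.
\end{equation}

\begin{theorem}\label{thm:estimate}
Let $\theta_0=0,\theta_1,\dots,\theta_n$ be produced by any optimizer from gradients $g_t=\bA(\theta_t-\mustar)+\xi_t$. Suppose that $\ee[e^{\ip u{\xi_t}}\mid\theta_0,\dots,\theta_t]\le e^{\sigma^2\|u\|^2/2}$ for all $u$ and $t$, and that $\xi'$ satisfies the same bound given the whole run. For $\zeta\in(0,1)$ let $\delta=\sigma\sqrt{2\log(4n^2/\zeta)}\,\max_t\|\theta_t\|$. With probability at least $1-\zeta$,
\begin{equation}\label{eq:uniform}
\big|\widehat\cL(c)+\Delta-\cL(x_c)\big|\le2\delta\,(1+\|c\|_1)^2\qquad\text{for all }c\in\rr^n .
\end{equation}
Further, let $\bG$ be the Gram matrix of the vectors $\bA^{1/2}(\theta_t-\mustar)$, $0\le t\le n$. If \eqref{eq:uniform} holds and $\eps_0=8(n+1)\delta/\lambda_{\min}(\bG)<1$, then the minimizer of $\widehat\cL$ has loss at most $\frac{1+\eps_0}{1-\eps_0}\min_c\cL(x_c)$.
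\end{theorem}

Because \eqref{eq:Lhat} pairs each gradient only with current and past iterates, its restriction to $V_k$ can be accumulated during training. Algorithm~\ref{alg} does this and then minimizes $\widehat\cL$ over $\{c\in V_k:\|c\|^2\le4S\}$.

\begin{algorithm}[t]
\caption{Universal Exponential Moving Average (\uema)}\label{alg}
\textbf{Input:} horizon $n$, bound $S$, bank $a^1,\dots,a^{2k}$ from \eqref{eq:bank}, held-out gradient $g'$.\\
\textbf{Set} $z_1,\dots,z_{2k}\gets0\in\rr^d$ and $\bH\gets0\in\rr^{2k\times2k}$.\\
\For{$t=1,\dots,n$}{
Receive the iterate $\theta_t$ and its training gradient $g_t$.\\
$u_i\gets\ip{g_t-g'}{\,z_i+\tfrac12a^i_t\theta_t}$ for all $i$.\\
$\bH_{ij}\gets\bH_{ij}+a^i_tu_j+a^j_tu_i$ for all $i,j$.\\
$z_i\gets z_i+a^i_t\theta_t$ for all $i$.
}
\textbf{Minimize} $2\sum_i\alpha_i\ip{g'}{z_i}+\alpha^\top\bH\alpha$ over $\alpha\in\rr^{2k}$ with $\|\sum_i\alpha_ia^i\|^2\le4S$.\\
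\textbf{Return} $\muhat=\sum_i\alpha_iz_i$.
\end{algorithm}

\begin{theorem}[Main result]\label{thm:main}
Run Algorithm~\ref{alg} with $k=\lceil C\log n\cdot\log(nS/\eps)\rceil$. On every instance with
\[
1\le\Delta/\tau\le S\qquad\text{and}\qquad r\ge C\eps^{-2}n^2\log^2(nS/\eps),
\]
its output satisfies
\[
\ee\,\cL(\muhat)\ \le\ (1+\eps)\,\ee\min_{c\in\rr^n}\cL(x_c)\ \le\ (1+\eps)\,\Rstar .
\]
\end{theorem}

The bound has no additive remainder. It requires no lower bound on the smallest eigenvalue of $\bA$, so it covers runs that stop long before SGD has mixed, which is where lag matters. Apart from the gradients that generated $\theta_0,\dots,\theta_n$, the algorithm uses only $g'$ and the next training gradient $g_n$.

\section{Lower Bounds on Memory and Information}\label{sec:lower}

A collection of $K$ weighted averages fixed before training spans a subspace of weights of dimension at most $K$. No such collection is much more economical than the bank \eqref{eq:bank}.

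\begin{theorem}\label{thm:memory}
Let $n\ge5$ and $1\le K\le\sqrt n\log n/40$. For every subspace $V\subset\rr^n$ of dimension at most $K$ there is an instance with $1\le\Delta/\tau\le n^2$ on which
\[
\frac{\min_{c\in V}\cR(c)}{\Rlin}\ \ge\ \max\Big\{\frac{\log n}{CK},\ 1+\frac1{20}e^{-40K/\log n}\Big\}.
\]
\end{theorem}

For $\eps\ge e^{-\sqrt n}$, a ratio of $1+\eps$ therefore requires $K\ge\frac1{40}\log n\cdot\log\frac1{20\eps}$. Together with Theorem~\ref{thm:bank}, this shows that \textbf{$\Theta(\log^2n)$ fixed averages are necessary and sufficient} when $\eps=n^{-\Theta(1)}$ and $n^2\le S\le n^{O(1)}$. The case $K=2$ shows that \bema\ with a fixed \ema\ schedule can lose a factor of order $\log n$, even if its correction is tuned to the instance. By taking many copies of the hard instance and applying Lemma~\ref{lem:conc}, these conclusions extend to weights chosen from $V$ in hindsight.

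The next result shows that the held-out gradient cannot be replaced by further training.

\begin{theorem}\label{thm:heldout}
For every $N\ge n$ and $F\ge1$ there is an $S$ with the following property. For every $r_0$ there are two instances of the same dimension, both with $1\le\Delta/\tau\le S$ and $r\ge r_0$, such that every measurable function of $(\theta_0,\dots,\theta_N)$ has expected loss at least $F\cdot\Rlin$ on some rotation of one of them. Here $r$ and $\Rlin$ refer to the horizon $n$.
\end{theorem}

The obstruction is a cancellation. Steady drift toward a distant minimizer makes the gradients positively correlated in time. A weak restoring force acting on accumulated noise makes them negatively correlated. We construct two instances that differ in both effects but have exactly the same expected Gram matrix of gradients. Long extrapolation is necessary on one and very costly on the other. The held-out gradient separates them because its noise never entered the iterates.

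\section{Practical Considerations}\label{sec:practice}

\paragraph{Cost.} Algorithm~\ref{alg} stores $2k+1$ parameter vectors and $O(k^2)$ scalars, and uses $O(kd+k^2)$ arithmetic operations per step. The last step is a trust-region problem in at most $2k$ variables. The averages never feed back into training. Only the span $V_k$ matters, so the exponentials may be orthonormalized in advance.

\paragraph{Sparse checkpoints.} Suppose that only every $\phi$-th iterate and its gradient are used, and let $n$ count these checkpoints. Theorem~\ref{thm:main} then holds against stabilizers of the checkpoints, with $\bSigma$ replaced by $\sum_{j<\phi}(\bI-\bA)^j\bSigma(\bI-\bA)^j\succeq\bSigma$ in $\tau$ and $r$. The proofs are unchanged once each eigenvalue $\lambda$ is assigned the contraction factor $m=(1-\lambda)^\phi$, since the only relation between them that is used is $\lambda\le1-m$. The dimension requirement is thus governed by the number of checkpoints.

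\paragraph{Other optimizers.} Theorem~\ref{thm:estimate} allows momentum, schedules and adaptive preconditioning. For example, run a coordinatewise method such as Adam on $p$ independent copies of an instance. Then $\bG/p$ converges to its mean while $\delta$ is of order $\sqrt p$. If that mean is finite and nonsingular, the competitive ratio of the minimizer of $\widehat\cL$ over $\rr^n$ tends to one in probability. This version stores all the checkpoints.

\paragraph{Least squares in any dimension.} In regression the gradient noise depends on the current iterate. Let $X\sim\mathcal N(0,\bA)$ and $Y=\ip X\mustar+Z$, with $Z\sim\mathcal N(0,s^2)$ independent of $X$. Let $g_t$ be the mean of $(\ip X{\theta_t}-Y)X$ over $b$ fresh samples. Restarting the bank at prescribed times handles this model.

\begin{theorem}\label{thm:ls}
There are $K=O(\eps^{-1}\log^5(nS/\eps))$ weight vectors, depending only on $(n,S,\eps)$, whose span $V$ has the following property. On every least-squares problem as above with $\op\bA\le\frac12$, $\Tr\bA\le\frac b2$, $s>0$ and $\Delta+s^2\le Ss^2\Tr(\bA^2)/b$,
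\[
\min_{c\in V}\cR(c)\le(1+\eps)\Rlin .
\]
If the $K$ averages are combined by ordinary least squares on $n'\ge K+2$ fresh samples, the result $\muhat$ satisfies
\[
\ee\,\cL(\muhat)\le(1+\eps)\Rlin+\frac K{n'-K-1}\big(s^2+(1+\eps)\Rlin\big).
\]
\end{theorem}

For example, suppose that $S=n^{O(1)}$ and $\Rlin\ge s^2n^{-\alpha}$ for some $\alpha<1$, as is typical with power-law spectra. Then $o(n)$ held-out samples suffice to match the best fixed weights for the instance, including the leading constant.

\section{Related Work}\label{sec:related}

\paragraph{Optimal averaging.} The asymptotic theory of averaging is due to Ruppert \cite{ruppert} and Polyak and Juditsky \cite{polyak}. Finite-horizon analyses usually treat a particular rule, such as tail averaging \cite{jain} or \bema\ \cite{bema}. The mirrored averages in \eqref{eq:bank} were studied as regularizers by Neu and Rosasco \cite{neu}. Hagedorn and Jarre \cite{hagedorn} tune parametric weights for stochastic quadratics, and Luner and Grimmer \cite{luner} study worst-case averaging and extrapolation without noise. Au and Block \cite{pace} fix the average and redesign the optimizer.

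The closest result on data-dependent weights is that of Shen and Li \cite{shen}. They prove, for quadratics with additive noise, that choosing convex weights from the trajectory does not improve the worst-case risk over a class. They use the concentration of the loss over all weights when the noise is spread over many coordinates, which is also the idea of our Lemma~\ref{lem:conc}. Their theorem leaves room for gains on individual instances. Theorem~\ref{thm:main} attains all of these gains at once in high dimension, and it allows signed weights and nonlinear competitors.

\paragraph{Learning the weights.} Regularized nonlinear acceleration \cite{rna} chooses weights by minimizing a penalized norm of the combined noisy residuals, and comes with worst-case bounds. Learned soups \cite{soups}, trainable weight averaging \cite{twa} and two-tailed averaging \cite{melis} evaluate the model at candidate averages. Karras et al.\ \cite{karras} store snapshots of a few averages and combine them after training to reconstruct other averaging profiles. Our bank is in the same spirit. We are not aware of an earlier guarantee that a small fixed bank competes with all weights on all instances.

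\paragraph{Sources of the techniques.} Competing with an oracle that knows the instance up to a symmetry is the viewpoint of competitive distribution estimation \cite{orlitsky,valiant}. Minimizing an unbiased risk estimate goes back to Stein \cite{stein}, and testing past iterates on the next training example is progressive validation \cite{blum}. Bellec and Tan \cite{bellec} estimate the risk along a regression trajectory using the design matrix. Exponentials with endpoint corrections appear in classical finite-window filtering for a known rational spectrum \cite{zadeh}. Lemma~\ref{lem:rational} is a standard use of the Hermite--Walsh formula \cite{walsh}, and the rate $e^{-\Theta(K/\log n)}$ is familiar from the singular values of Cauchy and Hankel matrices \cite{beckermann}.

\section{Discussion}

For constant-step SGD on noisy quadratics of high effective dimension, these results determine the best risk a stabilizer can have on each instance and give one algorithm that attains it. They also determine the number of held-out gradients required and, at polynomial accuracy, the order of the number of fixed averages.

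Several limitations remain. The dimension condition in Theorem~\ref{thm:main} is polynomial in $n$, and we do not claim that its exponent is optimal. For isotropic noise with $\Tr\bA$ of order $d$ and $\|\mustar\|^2\lesssim n\sigma^2d$, it is met when $d\gtrsim\eps^{-2}n^3$, up to logarithms. The benchmark $\Rstar$ gives no credit to methods that exploit alignment between the Hessian and the coordinate axes. Theorem~\ref{thm:memory} concerns averages fixed in advance, and an algorithm that decides what to store during training might need fewer. We do not know whether a small bank suffices for momentum or Adam. Finally, this work is theoretical, and we have not tested \uema\ on language models.

\appendix

\section{Additional Theoretical Results and Proofs}\label{app}

\subsection{Technical Preliminaries}

Work in an eigenbasis of $\bA$, with eigenvalues $\lambda_i$, and put $m_i=1-\lambda_i$. For now let the $\xi_t$ be any square-integrable martingale differences. Define measures on $[0,1]$ by
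\[
\rho=\sum_i\lambda_i(\mustar_i)^2\,\delta_{m_i},\qquad \nu_j=\sum_i\lambda_i\,\ee[\xi_{j-1,i}^2]\,\delta_{m_i}\quad(1\le j\le n).
\]
Then $|\rho|=\Delta$. In the model \eqref{eq:sgd}, all $\nu_j$ equal one measure of mass $\tau$. For $c\in\rr^n$ let
\[
p(m)=1-\sum_{t=1}^nc_t(1-m^t),\qquad q_j(m)=\sum_{t=j}^nc_tm^{t-j},\qquad q_{n+1}=0 .
\]
Unrolling the recursion gives $(x_c-\mustar)_i=-p(m_i)\mustar_i-\sum_jq_j(m_i)\xi_{j-1,i}$. Hence
\begin{equation}\label{eq:risk}
\cR(c)=\int p^2\,d\rho+\sum_{j=1}^n\int q_j^2\,d\nu_j .
\end{equation}

\begin{lemma}\label{lem:coercive}
Suppose that all $\nu_j$ dominate a common measure of mass $\tau$. Then the sum over $j$ in \eqref{eq:risk} is at least $\tau\|c\|^2/4$. If also $\Delta\ge\tau$, then $\cR(c)\ge\tau(1+\|c\|_1)^2/(36n)$.
\end{lemma}
\begin{proof}
Since $c_j=q_j(m)-mq_{j+1}(m)$, we have $\|c\|^2\le4\sum_jq_j(m)^2$ for every $m\in[0,1]$. This gives the first claim. If $\|c\|_1\le\frac12$, then $p\ge\frac12$ on $[0,1]$ and $\cR(c)\ge\Delta/4\ge\tau(1+\|c\|_1)^2/9$. Otherwise $\cR(c)\ge\tau\|c\|_1^2/(4n)\ge\tau(1+\|c\|_1)^2/(36n)$.
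\end{proof}

\begin{lemma}\label{lem:conc}
In the model \eqref{eq:sgd}, suppose that $\Delta>0$ and $r\ge C\eps^{-2}n(n+\log(1/\zeta))$. With probability at least $1-\zeta$, we have $|\cL(x_c)-\cR(c)|\le\eps\,\cR(c)$ for all $c\in\rr^n$.
\end{lemma}
\begin{proof}
For $\bar c=(c_0,c)\in\rr^{n+1}$ let $X(\bar c)=\bA^{1/2}\sum_{t=0}^nc_t(\theta_t-\mustar)$ and $E(\bar c)=\ee\|X(\bar c)\|^2$. Lemma~\ref{lem:coercive} gives $E(\bar c)\ge\tau\|c\|^2/4$, and $E(c_0,0)=c_0^2\Delta$. So the quadratic form $E$ is positive definite.

The vector $X(\bar c)$ is Gaussian, with covariance at most $\op\bSigma\cdot\diag\big(\lambda_i\sum_jq_j(m_i)^2\big)$. By Young's convolution inequality,
\[
\lambda_i\sum_jq_j(m_i)^2\le(1-m_i)\Big(\sum_{l=0}^{n-1}m_i^l\Big)^2\|c\|^2\le n\|c\|^2 .
\]
Also $r\le\tau/\op\bSigma$, because $\ee\|\theta_1\|^2\ge\Tr\bSigma\ge\tau$. The covariance therefore has operator norm at most $4nE(\bar c)/r$.

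If $E(\bar c)=1$, Gaussian concentration and the Gaussian Poincar\'e inequality give $\big|\|X(\bar c)\|-1\big|\le(1+u)\sqrt{4n/r}$ with probability at least $1-2e^{-u^2/2}$. Apply this to a $\frac14$-net of $\{E=1\}$ in the norm $\sqrt E$, of size at most $9^{n+1}$, with $u^2=2\log(2\cdot9^{n+1}/\zeta)$. The supremum of $\big|\|X\|^2-E\big|$ on $\{E=1\}$ is at most twice its maximum on the net, and so is at most $\eps$. Finally take $c_0=1-\sum_{t\ge1}c_t$.
\end{proof}

\begin{lemma}\label{lem:rotate}
Let $\bTheta=[\theta_1,\dots,\theta_N]$ be the trajectory of an instance, and let $\bQ$ be an independent Haar orthogonal matrix. For any measurable $\Psi$, its expected loss averaged over the rotations of the instance is at least $\ee\,\cL(\bTheta\hat c)$, where $\hat c=(\bQ\bTheta)^+\Psi(\bQ\bTheta)$ and $+$ denotes the pseudoinverse.
\end{lemma}
\begin{proof}
The averaged loss is $\ee\,\cL(Y)$ with $Y=\bQ^\top\Psi(\bQ\bTheta)$. Condition on $\bTheta$, and let $\mathbf P=\bTheta\bTheta^+$ and $\mathbf J=2\mathbf P-\bI$. The matrix $\bQ\mathbf J$ is Haar and $\bQ\mathbf J\bTheta=\bQ\bTheta$, so $Y$ and $\mathbf JY$ have the same law. By convexity, $\ee\,\cL(Y)=\frac12\ee[\cL(Y)+\cL(\mathbf JY)]\ge\ee\,\cL(\mathbf PY)$. Finally, $\mathbf PY=\bTheta\hat c$.
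\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The first claim follows from Lemma~\ref{lem:rotate} with $N=n$. For the second, apply Lemma~\ref{lem:conc} with accuracy and failure probability both equal to $\eps/2$, and use $\cL\ge0$.
\end{proof}

\subsection{Sufficiency of the Bank}

Let $\omega_j=4\sinh^2(1/(2T_j))$, so that $2+\omega_j=2\cosh(1/T_j)$ and $T_j^{-2}\le\omega_j\le1.1\,T_j^{-2}$. Let $z_0=1/(2n^2)$, and let $\Omega\subset\mathbb C$ be the closed disc with diameter $[z_0,8]$.

\begin{lemma}\label{lem:rational}
Let $\psi$ be holomorphic near $\Omega$, real on $[z_0,8]$, and bounded by $M$ on $\Omega$. There is a real linear combination $R$ of the functions $1/(x+\omega_j)$, $1\le j\le k$, such that $|\psi-R|\le Cn^2Me^{-k/(C\log n)}$ on $[n^{-2},4]$.
\end{lemma}
\begin{proof}
The map $\chi(z)=(z-z_0)/(8-z)$ sends $\partial\Omega$ to the extended imaginary axis. Put $y_j=-\chi(-\omega_j)\in(0,1)$ and
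\[
W(z)=\prod_{j=1}^k\frac{\chi(z)-y_j}{\chi(z)+y_j}.
\]
Then $|W|=1$ on $\partial\Omega$. The function $W$ is rational and finite at infinity, with simple poles at the points $-\omega_j$. Consequently
\[
R(x)=\frac1{2\pi i}\oint_{\partial\Omega}\frac{\psi(z)}{W(z)}\cdot\frac{W(z)-W(x)}{z-x}\,dz
\]
is a linear combination of the $1/(x+\omega_j)$. A point $x\in[n^{-2},4]$ has distance at least $z_0$ from $\partial\Omega$. Cauchy's formula therefore gives
\[
|\psi(x)-R(x)|=\Big|\frac{W(x)}{2\pi i}\oint_{\partial\Omega}\frac{\psi(z)\,dz}{W(z)(z-x)}\Big|\le8n^2M\,|W(x)| .
\]
We have $\chi(x)\in[x/16,x/4]$ and $y_j\in[T_j^{-2}/10,T_j^{-2}/4]$, so every factor of $W(x)$ has modulus at most one. The numbers $\log T_j^{-2}$ are spaced $2\log n/k$ apart in $[-2\log n,0)$, and at least $k/(2\log n)-1$ of them lie within distance $3$ of $\log x$. For these $j$ the ratio $\chi(x)/y_j$ lies in $[1/C,C]$, so the corresponding factor has modulus at most $1-1/C$. Thus $|W(x)|\le Ce^{-k/(C\log n)}$. Taking real parts of the coefficients of $R$ does not increase the error.
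\end{proof}

We prove Theorem~\ref{thm:bank} in a form that allows the noise to change between phases. Theorem~\ref{thm:bank} is the case of a single interval.

\begin{proposition}\label{prop:phases}
Let $\cR$ be defined by \eqref{eq:risk}, where $\rho,\nu_1,\dots,\nu_n$ have mass at most $S\tau$ and all $\nu_j$ dominate a common measure of mass $\tau$. Suppose that $\{1,\dots,n\}$ is partitioned into intervals $I$, with $\nu_j=\nu_I$ for $j\in I$. Let $V$ be spanned by the vectors $(e^{\pm t/T_j}\mathbf 1\{t\in I\})_{t\le n}$, over all $I$ and $1\le j\le k$. Then
\[
\min_V\cR\le\big(1+Cn^{21}S^3e^{-k/(C\log n)}\big)\min_{\rr^n}\cR .
\]
\end{proposition}

\begin{proof}
Let $c$ be the minimizer over $\rr^n$, with polynomials $p$ and $q_j$, and let $\gamma=\cR(c)$. By Cauchy--Schwarz and Lemma~\ref{lem:coercive},
\begin{equation}\label{eq:apriori}
\int|p|\,d\rho\le\sqrt{S\tau\gamma},\qquad \sup_{[0,1]}|q_j|\le\|c\|_1\le2\sqrt{n\gamma/\tau}.
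\end{equation}
The first-order conditions are
\begin{equation}\label{eq:foc}
\sum_{j\le t}\int m^{t-j}q_j\,d\nu_j=\int(1-m^t)\,p\,d\rho,\qquad1\le t\le n .
\end{equation}

\emph{Step 1: reduction to the endpoints.} Fix $I=\{a+1,\dots,a+l\}$ and let $c_I\in\rr^l$ be the restriction of $c$. Let $\bB_m$ be the $l\times l$ matrix with $1$ on the diagonal and $-m$ just below it, and put $\bGamma_m=(\bB_m^\top\bB_m)^{-1}$. The entries of $\bGamma_m$ lie in $[0,n]$. With $e_1,\dots,e_l$ the standard basis, we have
\[
\bGamma_me_1=(1,m,\dots,m^{l-1})^\top,\qquad \bB_m^\top(q_j)_{j\in I}=c_I+mq_{a+l+1}e_l .
\]
For $t\in I$, the terms of \eqref{eq:foc} with $j\in I$ form the vector $\int\bB_m^{-1}(q_j)_{j\in I}\,d\nu_I$. All other terms are mixtures of geometric sequences in $t$. So \eqref{eq:foc} on $I$ reads
\begin{equation}\label{eq:block}
\int\bGamma_mc_I\,d\nu_I=\int\bGamma_me_1\,d\alpha+\int\bGamma_me_l\,d\alpha',
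\end{equation}
with the signed measures
\[
\alpha=\Big(\int p\,d\rho\Big)\delta_1-m^{a+1}p\,\rho-\sum_{j\le a}m^{a+1-j}q_j\,\nu_j,\qquad\alpha'=-mq_{a+l+1}\,\nu_I .
\]

\emph{Step 2: a common operator.} Let $\bD$ be the $l\times l$ matrix with $2$ on the diagonal and $-1$ on the two adjacent diagonals. Its eigenvalues $4\sin^2\frac{\pi i}{2(l+1)}$, $1\le i\le l$, lie in $[n^{-2},4]$. Put $\ell_m(z)=(1-m)^2+mz$ and $\bL_m=\ell_m(\bD)$. Then $\bB_m^\top\bB_m=\bL_m-m^2e_le_l^\top$, and hence
\[
\bGamma_m=\bL_m^{-1}+m^2\bL_m^{-1}e_le_l^\top\bGamma_m .
\]
Substitute this in \eqref{eq:block} and write $\varphi(z)=\int\ell_m(z)^{-1}d\nu_I$. We obtain
\[
\varphi(\bD)\,c_I=\int\bL_m^{-1}e_1\,d\alpha_1+\int\bL_m^{-1}e_l\,d\alpha_2,
\]
where $\alpha_1=\alpha$ and
\[
\alpha_2=m^2(\bGamma_m)_{l1}\,\alpha+\big(1+m^2(\bGamma_m)_{ll}\big)\alpha'-m^2(\bGamma_mc_I)_l\,\nu_I .
\]
By \eqref{eq:apriori}, $|\alpha_1|+|\alpha_2|\le Cn^3S\sqrt{\tau\gamma}$. Since $\varphi>0$ on $(0,\infty)$,
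\begin{equation}\label{eq:structure}
c_I=\psi_1(\bD)e_1+\psi_2(\bD)e_l,\qquad\psi_i(z)=\frac1{\varphi(z)}\int\frac{d\alpha_i(m)}{\ell_m(z)} .
\end{equation}

\emph{Step 3: analyticity.} For $z\in\Omega$ and $m\in[0,1]$ we have $|\ell_m(z)|\le8$ and $\operatorname{Re}\ell_m(z)\ge(1-m)^2+mz_0\ge z_0/2$. As $\nu_I$ is a positive measure of mass at least $\tau$, it follows that $\operatorname{Re}\varphi(z)\ge\tau z_0/128$. So $\psi_1$ and $\psi_2$ are holomorphic near $\Omega$ and bounded on $\Omega$ by $Cn^7S\sqrt{\gamma/\tau}$.

\emph{Step 4: approximation.} Replace $\psi_1,\psi_2$ in \eqref{eq:structure} by their approximants from Lemma~\ref{lem:rational}, and call the result $\tilde c_I$. Since $\bD$ is symmetric,
\[
\|\tilde c_I-c_I\|\le Cn^9S\sqrt{\gamma/\tau}\;e^{-k/(C\log n)} .
\]
The vector $v=(\bD+\omega_j\bI)^{-1}e_1$, extended by $v_0=1$ and $v_{l+1}=0$, satisfies $v_{i-1}+v_{i+1}=2\cosh(1/T_j)\,v_i$ for $1\le i\le l$. It is therefore a combination of $e^{i/T_j}$ and $e^{-i/T_j}$. By symmetry the same holds with $e_l$ in place of $e_1$. The blocks $\tilde c_I$ thus assemble into a vector $\tilde c\in V$.

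Because $c$ is the unconstrained minimizer, $\cR(\tilde c)-\gamma$ equals the quadratic part of \eqref{eq:risk} evaluated at $\tilde c-c$. This is at most $(n+1)S\tau\|\tilde c-c\|_1^2$. The bound $\|\tilde c-c\|_1\le n\max_I\|\tilde c_I-c_I\|$ completes the proof.
\end{proof}

\subsection{Proofs related to \uema}

\begin{proof}[Proof of Theorem~\ref{thm:estimate}]
We have $\cL(x_c)-\Delta=-2\sum_tc_t\ip{\bA\mustar}{\theta_t}+\sum_{s,t}c_sc_t\ip{\bA\theta_t}{\theta_s}$ and $g_t-g'=\bA\theta_t+\xi_t-\xi'$. By the symmetry of $\bA$,
\[
\widehat\cL(c)+\Delta-\cL(x_c)=2\sum_tc_t\ip{\xi'}{\theta_t}+\sum_{s,t}c_sc_t\ip{\xi_{\max(s,t)}-\xi'}{\theta_{\min(s,t)}} .
\]
There are at most $2n^2$ variables $\ip{\xi'}{\theta_s}$ and $\ip{\xi_t}{\theta_s}$ with $s\le t$. Conditionally on $\theta_s$, each is centered and exceeds $u\sigma\|\theta_s\|$ in absolute value with probability at most $2e^{-u^2/2}$. With probability at least $1-\zeta$ all are therefore at most $\delta$ in absolute value, which gives \eqref{eq:uniform}.

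For the last claim let $\bar c=(1-\sum_tc_t,\,c)$. Then $1+\|c\|_1\le2\|\bar c\|_1$ and $\cL(x_c)=\bar c^\top\bG\bar c\ge\lambda_{\min}(\bG)\|\bar c\|_1^2/(n+1)$. The right side of \eqref{eq:uniform} is thus at most $\eps_0\cL(x_c)$ for every $c$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Step $t$ of Algorithm~\ref{alg} adds to $\bH$ exactly the terms of the double sum in \eqref{eq:Lhat} whose larger index is $t$. Hence $\muhat=x_{\hat c}$, where $\hat c$ minimizes $\widehat\cL$ over $\{c\in V_k:\|c\|^2\le4S\}$.

Let $\eta=\eps/50$ and $\zeta=(\eta/(Cn^3S^2))^2$. Write $\sigma^2=\op\bSigma$ and $U^2=\max_t\ee\|\theta_t\|^2$, so that $\sigma U=\tau/\sqrt r$. By Gaussian concentration, $\max_t\|\theta_t\|\le U(1+\sqrt{2\log(n/\zeta)})$ with probability at least $1-\zeta$. In that case $\delta\le C\tau\log(n/\zeta)/\sqrt r$, and Lemma~\ref{lem:coercive} and the assumption on $r$ give
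\[
2\delta(1+\|c\|_1)^2\le\frac{72n\delta}\tau\,\cR(c)\le\eta\,\cR(c).
\]
Combining this with Theorem~\ref{thm:estimate} and Lemma~\ref{lem:conc}, we get an event $\mathcal E$ of probability at least $1-3\zeta$ on which, for all $c$,
\[
|\cL(x_c)-\cR(c)|\le\eta\,\cR(c),\qquad|\widehat\cL(c)+\Delta-\cR(c)|\le2\eta\,\cR(c).
\]
Let $c_V$ minimize $\cR$ over $V_k$. It is feasible, because $\tau\|c_V\|^2/4\le\cR(c_V)\le\cR(0)\le S\tau$. By Theorem~\ref{thm:bank} with accuracy $\eta$, on $\mathcal E$ we have
\[
\cL(\muhat)\le(1+\eta)\,\cR(\hat c)\le(1+\eta)\frac{1+2\eta}{1-2\eta}\,\cR(c_V)\le(1+7\eta)\Rlin .
\]

Off $\mathcal E$ we use the constraint on $\hat c$, which gives $\cL(\muhat)\le2\Delta+8S\sum_t\theta_t^\top\bA\theta_t$. Each $\theta_t^\top\bA\theta_t$ has mean at most $\Delta+n\tau$. As it is a sum of squares of Gaussian variables, its $L^2$ norm is at most $\sqrt3$ times its mean. So
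\[
(\ee\,\cL(\muhat)^2)^{1/2}\le Cn^2S^2\tau\le Cn^3S^2\,\Rlin,
\]
using Lemma~\ref{lem:coercive} again. By Cauchy--Schwarz and the choice of $\zeta$, the complement of $\mathcal E$ contributes at most $\eta\Rlin$. Thus $\ee\,\cL(\muhat)\le(1+8\eta)\Rlin$. Proposition~\ref{prop:lower} with accuracy $\eta$ completes the proof.
\end{proof}

\subsection{Lower Bound on Memory}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Change variables bijectively to $w_j=\sum_{t>j}c_t$, $0\le j<n$, and let $W$ be the image of $V$. For $0\le m\le1-n^{-1/2}$ let $a=(1-m)(m^j)_{0\le j<n}$ and $\tau=\|a\|^2/n$. Consider the instance
\[
\bA=\diag(1-m,\lambda),\qquad\mustar=\big((1-m)^{-1/2},0\big),\qquad\bSigma=\diag(0,\tau/\lambda).
\]
It has $\Delta=1$. Since $1/n\le\|a\|^2\le1$, it has $1\le\Delta/\tau\le n^2$. As $\lambda\downarrow0$, the quadratic \eqref{eq:risk} converges coefficientwise to the strictly convex function $(1-\ip aw)^2+\tau\|w\|^2$. The minimum of this function over $W$ is $1/(1+n\cos^2\vartheta)$, where $\vartheta$ is the angle between $a$ and $W$. The ratio in the theorem therefore tends to
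\begin{equation}\label{eq:angle}
\frac{1+n}{1+n\cos^2\vartheta}\ \ge\ \max\Big\{\frac1{n^{-1}+\cos^2\vartheta},\ 1+\frac{\sin^2\vartheta}2\Big\}.
\end{equation}
It remains to choose $m$. We do so once for each term of the maximum, and take the better of the two choices.

For an integer $N$ let $h=\log n/(2N)$. For $0\le i<N$ put $x_i=e^{-ih}$ and $m_i=(1-x_i)/(1+x_i)$, so that $1-m_i\ge n^{-1/2}$. Regard $W$ as a subspace of $\ell_2$. The unit vectors $v_i=(1-m_i^2)^{1/2}(m_i^j)_{j\ge0}$ satisfy
\[
\ip{v_i}{v_j}=\frac{2\sqrt{x_ix_j}}{x_i+x_j}=\operatorname{sech}\frac{(i-j)h}2 .
\]
The part of $v_i$ beyond its first $n$ coordinates has squared norm $m_i^{2n}\le e^{-2\sqrt n}$.

First take $N=\lceil\log n\rceil$. Then $h\ge1/4$, so the Gram matrix of the $v_i$ has operator norm at most $C$. The squared norms of their projections onto $W$ sum to at most $CK$. For some $m=m_i$ we therefore have $\cos^2\vartheta\le CK/\log n$, and \eqref{eq:angle} gives the first bound.

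Next take $N=2K$. By Cauchy's determinant formula and $\int_0^\infty-\log\tanh(u/2)\,du=\pi^2/4$, the Gram determinant is
\[
\prod_{i<j}\tanh^2\frac{(j-i)h}2\ \ge\ \exp\Big(-\frac{\pi^2N}{2h}\Big).
\]
Let $D=\max_i\operatorname{dist}(v_i,W)$. The $K$ smallest eigenvalues of the Gram matrix sum to at most $ND^2$, and the $K$ largest sum to at most $N$. By the AM--GM inequality the determinant is at most $(2D)^N$. Hence $D^2\ge\frac14e^{-4\pi^2K/\log n}$. For the maximizing $m=m_i$,
\[
\sin^2\vartheta\ge D^2-e^{-2\sqrt n}\ge\tfrac18e^{-40K/\log n},
\]
by the assumptions on $n$ and $K$. Now \eqref{eq:angle} gives the second bound for all small enough $\lambda$.
\end{proof}

\subsection{Necessity of the Held-Out Gradient}

\begin{proof}[Proof of Theorem~\ref{thm:heldout}]
In this proof the implied constants depend only on $N$.

\emph{Step 1: an invariance.} For diagonal $\bA$ and $\bSigma$, define measures in the variable $\lambda$ by $\beta=\sum_i(\lambda_i\mustar_i)^2\delta_{\lambda_i}$ and $\kappa=\sum_i\bSigma_{ii}\delta_{\lambda_i}$. In a coordinate with eigenvalue $\lambda$,
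\[
g_t=-(1-\lambda)^t\lambda\mustar+\xi_t-\lambda\sum_{j<t}(1-\lambda)^{t-1-j}\xi_j .
\]
So for $0\le s,t<N$,
\begin{equation}\label{eq:gram}
\ee\ip{g_s}{g_t}=\int(1-\lambda)^{s+t}d\beta+\int\big(\mathbf 1\{s=t\}-\lambda\mathbf 1\{s\ne t\}+\lambda^2P_{st}(\lambda)\big)\,d\kappa,
\end{equation}
where the $P_{st}$ are fixed polynomials of degree at most $2N-2$. Suppose that we increase the mass of $\beta$ by one, decrease the mass of $\kappa$ by one, and increase the first moment of $\kappa$ by one. If all other moments of order at most $2N$ stay fixed, then \eqref{eq:gram} is unchanged.

\emph{Step 2: two pairs of measures.} Let $\upsilon$ be the counting measure on $2N+1$ fixed points of $[\frac12,1]$, and let $a>0$ be small. Inverting a Vandermonde matrix gives signed measures $\beta^\circ,\kappa^\circ$ on these points whose moments of orders $0$ and $1$ vanish, and with
\[
\int\lambda^jd\beta^\circ=a^j-2(a/2)^j,\qquad\int\lambda^jd\kappa^\circ=-a^{2j-2}\qquad(2\le j\le2N).
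\]
Their atoms are at most $Ma^2$ in absolute value, where $M>0$ depends only on $N$. Define the positive measures
\begin{align*}
\beta_1&=\delta_a+2Ma^2\upsilon,&\kappa_1&=(a^{-2}+1)\delta_0+2Ma^2\upsilon,\\
\beta_2&=2\delta_{a/2}+2Ma^2\upsilon+\beta^\circ,&\kappa_2&=a^{-2}\delta_{a^2}+2Ma^2\upsilon+\kappa^\circ .
\end{align*}
The two pairs differ exactly as in Step 1, so they give the same matrix \eqref{eq:gram}.

\emph{Step 3: the instances.} Realize each atom of $\beta_i$ by one noiseless coordinate. Realize each atom of $\kappa_i$ by $d_1$ coordinates that have $\mustar=0$ and share its mass equally. To both instances add $d_0\ge N$ coordinates with $\lambda=0$, $\mustar=0$ and noise variance $1/d_0$. The instances have equal dimension, and
\[
\Delta_1=a^{-1}+O(a^2),\quad\tau_1=\Theta(a^2),\qquad\Delta_2=4a^{-1}+O(a^2),\quad\tau_2=1+O(a^2).
\]
So $1\le\Delta_i/\tau_i\le S$ for some $S=O(a^{-3})$. Neither $\tau_i$ nor $\ee\|\theta_t\|^2$ depends on $d_0$ or $d_1$, while $\op\bSigma=1/d_0$ for large $d_1$. Fix $d_0$ so that $r\ge r_0$ in both instances for all large $d_1$.

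In the first instance, the point $\theta_1/a$ has no error in the coordinate with $\lambda=a$. By \eqref{eq:risk} its risk is $O(1)$, so $\Rlin=O(1)$. In the second instance $\Rlin\le\Delta_2\le5/a$.

\emph{Step 4: indistinguishability.} The Gram matrix of $g_0,\dots,g_{N-1}$ is $\mathbf W+\mathbf Z_i$, where $\mathbf W$ comes from the $d_0$ common coordinates and $\mathbf Z_i$ is independent of $\mathbf W$. The Wishart matrix $\mathbf W$ has a density. As $d_1\to\infty$, the matrices $\mathbf Z_1$ and $\mathbf Z_2$ converge in probability to the same constant matrix \eqref{eq:gram}. Translation is continuous in $L^1$, so the total variation distance between the laws of the two Gram matrices tends to zero.

The Gram matrix of the gradients determines $\bTheta^\top\bTheta$, which determines the conditional law of $\bQ\bTheta$. The total variation distance between the two laws of the vector $\hat c$ of Lemma~\ref{lem:rotate} therefore tends to zero, uniformly over $\Psi$.

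\emph{Step 5: incompatible weights.} Let $\mathcal E=\{\|\hat c\|_1\le1/(2Na)\}$. On $\mathcal E$, the polynomial $p$ associated with $\hat c$ satisfies $p(1-a)\ge1-Na\|\hat c\|_1\ge\frac12$. In the first instance the noiseless coordinate with $\lambda=a$ then gives $\cL(\bTheta\hat c)\ge1/(4a)$.

In the second instance, the $d_1$ coordinates with $\lambda=a^2$ contribute a quadratic form to $c\mapsto\cL(\bTheta c)$. By the law of large numbers its matrix converges to that of $\sum_jq_j(1-a^2)^2\ge\|c\|^2/4$. So with probability tending to one, $\cL(\bTheta c)\ge\|c\|^2/8$ for all $c$. Off $\mathcal E$, this gives $\cL(\bTheta\hat c)\ge1/(32N^3a^2)$.

If $\mathcal E$ has probability at least $1/3$ in the first instance, Lemma~\ref{lem:rotate} gives a rotation of it on which $\Psi$ has expected loss at least $1/(12a)$. Otherwise, by Step 4 and for large $d_1$, it gives a rotation of the second instance with expected loss at least $1/(64N^3a^2)$. In either case the ratio to $\Rlin$ is $\Omega(1/a)$. Choose $a$, depending only on $N$ and $F$, so that this exceeds $F$.
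\end{proof}

\subsection{Least Squares}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
The gradient noise is a martingale difference, so \eqref{eq:risk} holds. We show that $\nu_j$ varies slowly with $j$ and apply Proposition~\ref{prop:phases}. Coordinates with $\lambda_i=0$ can be ignored.

\emph{Step 1: the noise measures.} Let $u_t(i)=\lambda_i\,\ee(\theta_t-\mustar)_i^2$, $R_t=s^2+\sum_iu_t(i)$, $h_i=\lambda_i^2/b$ and $\kappa_i=m_i^2+h_i$. By the formula for Gaussian fourth moments, coordinate $i$ contributes mass $h_iF_t(i)$ to $\nu_{t+1}$, where $F_t(i)=u_t(i)+R_t$. It follows that
\[
u_{t+1}(i)=\kappa_iu_t(i)+h_iR_t .
\]
The assumptions give $1-\kappa_i\ge\lambda_i$, $\sum_ih_i/(1-\kappa_i)\le\frac12$ and $\sum_ih_i\le\frac14$. Add an index $0$ with $u_t(0)=s^2$, $\kappa_0=1$ and $h_0=0$. Then $u_t=(\diag(\kappa)+h\mathbf 1^\top)^tu_0$, and expanding the power gives
\[
u_t(i)=\sum_{l=0}^t\ \sum_{\substack{i_0,\dots,i_l\\ i_l=i}}u_0(i_0)\,h_{i_1}\cdots h_{i_l}\sum_{t_0+\dots+t_l=t-l}\kappa_{i_0}^{t_0}\cdots\kappa_{i_l}^{t_l}.
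\]
The innermost sum is at most $\prod_{j=1}^l(1-\kappa_{i_j})^{-1}$. So the terms of order $l$, summed over $i$, total at most $2^{-l}R_0$. In particular $s^2\le F_t(i)\le4R_0$. With $\tau=s^2\sum_ih_i$, all $\nu_j$ dominate a common measure of mass $\tau$, and $|\rho|,|\nu_j|\le R_0\le S\tau$. Also $R_0\le Ss^2$.

\emph{Step 2: slow variation.} The innermost sum above is the divided difference of $x^t$ at $\kappa_{i_0},\dots,\kappa_{i_l}$. By the Hermite--Genocchi formula it equals $\binom tl\ee\,\bar\kappa^{\,t-l}$, where $\bar\kappa\in[0,1]$ is a convex combination of these points with weights uniform on the simplex. Fix $i$ and write $F_t=F_t(i)$. Then
\[
F_t=\sum_{l=0}^t\binom tl\int_{[0,1]}z^{t-l}\,d\pi_l(z),
\]
with positive measures $\pi_l$ that do not depend on $t$. The term of order $l$ is at most $2^{1-l}R_0$. Taking $t=l$ shows that $|\pi_l|\le2^{1-l}R_0$.

Let $\Lambda=\lceil C\log(nS/\eps)\rceil$ and $4\Lambda^2\le t<n$. From both $F_t$ and $F_{t+1}$, discard the terms with $l>\Lambda$ and the parts of the integrals with $z\le1-\Lambda^2/t$. In each case the discarded amount is at most
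\[
2^{1-\Lambda}R_0+4R_0\,n^\Lambda e^{-\Lambda^2/2}\le s^2/n\le F_t/t .
\]
On what remains, passing from $t$ to $t+1$ multiplies the integrand by $z(t+1)/(t+1-l)\in[1-\Lambda^2/t,\,1+2\Lambda/t]$. Therefore $|F_{t+1}/F_t-1|\le2\Lambda^2/t$.

\emph{Step 3: freezing the noise.} Partition the times $0\le t<n$ into singletons below $4\Lambda^2$, followed by consecutive integer intervals of the form $[t_0,\,t_0(1+\eps/(C\Lambda^2))]$. There are $O(\Lambda^3/\eps)$ intervals. On each, every $F_t(i)$ stays within a factor $1\pm\eps/10$ of its initial value. Replacing $\nu_{t+1}$ by its initial value on each interval thus changes \eqref{eq:risk} by a factor within $1\pm\eps/10$, for all $c$ simultaneously. Apply Proposition~\ref{prop:phases} to the modified risk, with $k=O(\Lambda^2)$ and accuracy $\eps/10$. This proves the first claim with $K=O(\Lambda^5/\eps)$.

\emph{Step 4: combining the averages.} Condition on the run. Let $z_1,\dots,z_K$ be the averages, and let $\cL_V$ be the minimum of $\cL$ over their span. The features $\ip X{z_j}$ and the response $Y$ are jointly Gaussian. Regressing $Y$ on the features is therefore a well-specified Gaussian linear model, of some rank $K'\le K$ and with residual variance $s^2+\cL_V$. By the formula for the mean of an inverse Wishart matrix, the conditional expectation of $\cL(\muhat)$ is $\cL_V+(s^2+\cL_V)K'/(n'-K'-1)$. Since $\ee\,\cL_V\le\min_V\cR$, the second claim follows.
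\end{proof}

\end{document}
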